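# Fractional growth of the optimal cost for ensembles of discrete-time oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many linear oscillators with a common initial state can be regulated through one shared input at a cost that is bounded in the horizon $N$. We ask how the optimal average cost grows for a general ensemble $x_+=\theta x+u$, $|\theta|\le 1$. For quadratic costs and a common initial state, we determine it up to a factor $e$ for every distribution of $\theta$. Under a logarithmic integrability condition, we obtain a law $KN^\alpha$ with an explicit constant, where $\alpha$ is the fraction of the unit circle on which the distribution has positive density. In the same setting, the infinite-horizon cost of $k$ sampled systems obeys a law $K'k^\alpha$. For distributions on finitely many arcs with density bounded below, analytic initial states, and power costs with exponents $0<p\le q\le2$, we identify the upper growth exponent by analytic continuation.

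## I. Introduction

Many physical systems consist of oscillators that differ in frequency and can only be actuated together. Nuclear spins in an inhomogeneous field are the standard example [1]. Controllability of linear ensembles has been studied in both continuous and discrete time [2], [3], [4]. Optimal control of the average cost was treated in [5], and Fiedler and Scagliotti [6] developed the discrete-time theory. They prove that minimisers exist and that finite sub-ensembles approximate the problem in the sense of $\Gamma$-convergence. These results, like the continuous-time sampling rates of [7], concern a fixed horizon.

In this work, we ask *how fast the value function of [6] grows with the horizon*. We consider $x_+=\theta x+u$, where $\theta$ has law $\mu$ on the closed unit disc. Let $V_N(\mu)$ be the optimal average cost for the initial state $1$ and the stage cost $|x|^2+\lambda|u|^2$, with $\lambda>0$. Let $w$ be the density of $\mu$ with respect to normalised arc length $m$ on the unit circle $\mathbb T$, and set $E=\{w>0\}$ and $\alpha=m(E)$. Our main result, Theorem 4, states that

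$$
\lim_{N\to\infty}\frac{V_N(\mu)+\lambda}{N^{\alpha}}
=\exp\left(\int_E\log w\,dm+\int_{\mathbb T\setminus E}\log\Big(\lambda+\int\frac{d\mu(\theta)}{|\zeta-\theta|^2}\Big)dm(\zeta)\right)
\tag{1}
$$

whenever both integrals in the exponent are finite. For instance, if $\theta$ is uniform on a half circle, the cost has order $\sqrt N$, although it is bounded for every finite sub-ensemble. We complement (1) in three ways.

- Theorem 2 determines $V_N(\mu)+\lambda$ up to a factor $e$ for all $\mu$ and $N$.
- Theorem 7 gives the upper growth exponent for analytic initial states and stage costs $|x|^p+\lambda|u|^q$, $0<p\le q\le2$, when $\mu$ lives on finitely many arcs and has a density bounded below. For continuous-time oscillators with a common initial state and frequencies uniform in $[-\beta,\beta]$, it shows that holding the input over periods $\tau<\pi/\beta$ raises the upper exponent of the quadratic cost from $0$ to $\beta\tau/\pi$.
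- Theorem 11 shows that, in the setting of (1), the infinite-horizon cost of $k$ independent samples has order $k^\alpha$, again with an explicit constant.

Our starting point is classical. Discounted linear-quadratic problems are solved by spectral factorisation [8], which here amounts to Szegő's theorem [9]. The closest relative of (1) that we know is the prediction error of a stationary process in weak noise, whose exponent depends on the measure of the spectral support, as exploited by Lapidoth [10]. That problem corresponds to a pure terminal cost and depends on $\mu$ only through $w$. A running cost also charges for the transient. This produces the inner integral in (1) and can even change the exponent, cf. Example 2. The exact finite-horizon constant further requires knowing when the cost is incurred, which is the main step in our proof.

Theorem 7 uses the method of Bernstein and Walsh [11], and related rates for static continuation problems appear in [12], [13]. Long horizons for oscillating systems with discrete spectrum are studied in [14], [15], and stabilisation of countable ensembles in [16]. To our knowledge, the growth laws below have not been obtained before.

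*Outline.* Section II contains the setup and the background we need. Section III treats quadratic costs and proves (1). Section IV turns to other initial states and costs, and Section V to empirical measures. We conclude in Section VI.

## II. Preliminaries

### A. Notation

We write $\mathbb D$ for the open unit disc, $B(z,\rho)$ for a closed disc, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. The orthogonal projection of $L^2(m)$ onto the closed span of $\{\zeta^{-n}:n\ge1\}$ is denoted by $\Pi$. The relation $a_N\sim b_N$ means $a_N/b_N\to1$, and $a_N\asymp b_N$ means that the ratio stays between two positive constants. Constants $C$ may change from line to line, but never depend on the horizon or the sample size.

### B. Setup

We consider the ensemble

$$
x_+=\theta x+u,\qquad x,u\in\mathbb C,\quad \theta\in\overline{\mathbb D},
\tag{2}
$$

with a Borel probability measure $\mu$ on $\overline{\mathbb D}$. Throughout, $w$ is the density of the $m$-absolutely continuous part of $\mu$, $E=\{w>0\}$, and $\alpha=m(E)$.

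Given a bounded measurable initial state $\bar x_0(\theta)$ and inputs $u=(u_n)_{n\ge0}$, let $x_n(\theta)$ be the trajectory. For $\lambda,p,q>0$, the value function of [6] with zero terminal cost is

$$
\bar V_N(\bar x_0,\mu)=\min_{u}\sum_{n=0}^{N-1}\Big(\int|x_n|^p\,d\mu+\lambda|u_n|^q\Big).
$$

The minimum exists because the functional is continuous and coercive on $\mathbb C^N$.

For $p=q=2$ and $\bar x_0\equiv1$ we write $V_N(\mu)$. This sequence is nondecreasing, and $V_\infty(\mu)$ denotes its limit. It is convenient to put $u_{-1}=1$ and $c_n(u)=\|x_n\|_\mu^2+\lambda|u_{n-1}|^2$. Since the last optimal input vanishes,

$$
V_N(\mu)+\lambda=\min_u\sum_{n=0}^{N-1}c_n(u).
\tag{3}
$$

For $N\in\{1,2,\dots,\infty\}$, let $r=r_N=(1-1/N)^{1/2}$ and

$$
W_N(\zeta)=\lambda+\int\frac{d\mu(\theta)}{|\zeta-r_N\theta|^2},\qquad
G_N(\mu)=\exp\int_{\mathbb T}\log W_N\,dm .
$$

For $|\zeta|=1\ge|\theta|$, the distance $|s\zeta-\theta|$ increases with $s\ge1$. Hence

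$$
r_N^2W_N(\zeta)\uparrow W_\infty(\zeta)\qquad(N\to\infty).
\tag{4}
$$

*Remark 1.* Consider an ensemble $x_+=A(\eta)x+b(\eta)u$ with scalar input and initial state $b(\eta)$, where $|b|^2$ has mean one and each $A(\eta)$ is a normal contraction, for example an orthogonal matrix. Its state is $P_n(A)b$, where the polynomial $P_n(\theta)$ is the state of (2) started at $1$. Section III therefore applies, with $\mu$ the average of the spectral measures of the pairs $(A(\eta),b(\eta))$. For real data, real inputs suffice, since taking real parts does not increase the cost.

### C. Background from harmonic analysis

We use the following standard facts.

**(F1)** *Szegő's theorem* [9]. Let $W$ be smooth and positive on $\mathbb T$, and $G=\exp\int\log W\,dm$. The minimum of $\int|h|^2W\,dm$ over all $h=1+\sum_{n\ge1}h_n\zeta^{-n}\in L^2(m)$ equals $G$. It is attained at $h=\exp(-\Pi\log W)$, which satisfies $|h|^2W=G$.

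**(F2)** *Fatou's theorem* [17]. The function $\Phi(z)=\int_{\mathbb T}\frac{\theta+z}{\theta-z}\,d\mu(\theta)$, $z\in\mathbb D$, has a finite nontangential limit at $m$-a.e. $\zeta$, with real part $w(\zeta)$.

**(F3)** *Differentiation of measures* [18, Chapter 2]. For $m$-a.e. $\zeta$, we have $\mu(B(\zeta,\rho))/\rho\to w(\zeta)/\pi$ as $\rho\downarrow0$. The function $M(\zeta)=\sup_{\rho>0}\mu(B(\zeta,\rho))/\rho$ satisfies $m(M>t)\le C/t$.

**(F4)** On a finite measure space, convergence in measure and uniform integrability imply convergence in $L^1$. If $f_j\ge0$ is bounded in $L^1$, then $\log^+f_j$ is bounded in $L^2$, and hence uniformly integrable.

## III. Growth of the value function

### A. Bounds for arbitrary ensembles

We first record the solution of the discounted problem.

**Lemma 1.** *For $2\le N<\infty$, we have $\min_u\sum_{n\ge0}r_N^{2n}c_n(u)=G_N(\mu)$.*

*Proof.* If the sum is finite, then $h(\zeta)=\sum_{n\ge0}r^nu_{n-1}\zeta^{-n}$ is admissible in (F1), and every admissible $h$ arises from an input sequence in this way. Since $x_n=\sum_{j=0}^n\theta^{n-j}u_{j-1}$,

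$$
\sum_{n\ge0}r^nx_n(\theta)\zeta^{-n}=\frac{h(\zeta)}{1-r\theta\bar\zeta}.
\tag{5}
$$

By Parseval's identity, the discounted sum equals $\int|h|^2W_N\,dm$. Now apply (F1). ∎

To pass to finite horizons, we switch the input off when the state is smallest.

**Theorem 2.** *For every probability measure $\mu$ on $\overline{\mathbb D}$ and every $N\ge1$,*

$$
G_N(\mu)\le V_N(\mu)+\lambda\le e\,G_N(\mu).
$$

*Moreover, $V_\infty(\mu)+\lambda=G_\infty(\mu)$. In particular, $V_N(\mu)$ is bounded if and only if $\log W_\infty\in L^1(m)$.*

*Proof.* We have $G_1=1+\lambda=V_1+\lambda$, so let $N\ge2$. Let $u$ be optimal in (3), and let $d=\min_{n<N}\|x_n\|_\mu^2$ be attained at $n_*$. Define $u'_n=u_n$ for $n<n_*$ and $u'_n=0$ otherwise. Then $c_n(u')=c_n(u)$ for $n\le n_*$. For $n>n_*$ we have $c_n(u')\le d$, because $|\theta|\le1$. Using $\sum_nr^{2n}=N$ and $c_n(u)\ge d$ for $n<N$, we get from Lemma 1

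$$
G_N\le Nd+\sum_{n\le n_*}r^{2n}\big(c_n(u)-d\big)\le Nd+\sum_{n<N}\big(c_n(u)-d\big)=V_N+\lambda .
$$

Conversely, inserting the discounted minimiser into (3) gives $r_N^{2(L-1)}(V_L+\lambda)\le G_N$ for every $L\ge1$. The choice $L=N$ yields the upper bound, since $(1-1/N)^{N-1}\ge1/e$.

By (4), $G_N\to G_\infty$. Letting $N\to\infty$ with $L$ fixed therefore gives $V_L+\lambda\le G_\infty$. Together with the lower bound, this shows $V_\infty+\lambda=G_\infty$. ∎

### B. Assumptions

The exponent and the constant in (1) require different conditions.

**Assumption 1.** $W_\infty<\infty$ holds $m$-a.e. on $\mathbb T\setminus E$.

**Assumption 2.** $\log w$ is $m$-integrable on $E$, and $\log W_\infty$ is $m$-integrable on $\mathbb T\setminus E$.

Assumption 2 implies Assumption 1. When it holds, we denote the right-hand side of (1) by $K(\mu)$.

*Example 1.* We have $W_\infty(\zeta)\le\lambda+\operatorname{dist}(\zeta,\operatorname{supp}\mu)^{-2}$. Thus Assumption 1 holds whenever $w>0$ a.e. on $\mathbb T\cap\operatorname{supp}\mu$. Assumption 2 holds if $\mu$ is supported on finitely many arcs on which $\log w$ is integrable. For the uniform distribution on $\{e^{i\varphi}:|\varphi|\le a\}$, $0<a<\pi$, we have $\alpha=a/\pi$ and

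$$
K(\mu)=\alpha^{-\alpha}\exp\left(\frac1\pi\int_a^\pi\log\Big(\lambda+\frac{\sin a}{2a(\cos a-\cos\varphi)}\Big)d\varphi\right).
$$

### C. Asymptotic results

The factor $e$ in Theorem 2 is lost because the proof does not locate the discounted cost in time. We will compute the characteristic function of its distribution over time. For fixed $t\in\mathbb R$ and $N\ge2$, write $\zeta_N=\zeta e^{-it/N}$ and

$$
W_N^t(\zeta)=\lambda+\int\frac{d\mu(\theta)}{(1-r\theta\bar\zeta_N)(1-r\bar\theta\zeta)} .
$$

**Lemma 3.** *Let $\mu$ be arbitrary and $\Lambda=1+2|t|$.*

1. *For all $\zeta\in\mathbb T$, we have $\Lambda^{-2}\le W_N(\zeta_N)/W_N(\zeta)\le\Lambda^2$ and $|W_N^t(\zeta)|\le\Lambda W_N(\zeta)$.*
2. *In $m$-measure, $W_N(\zeta_N)/N\to w(\zeta)$ and $W_N^t(\zeta)/N\to w(\zeta)/(1-it)$.*
3. *If $W_\infty(\zeta)<\infty$, then $W_N(\zeta_N)$ and $W_N^t(\zeta)$ both tend to $W_\infty(\zeta)$.*

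*Proof.* The distances $|\zeta-r\theta|$ and $|\zeta_N-r\theta|$ are at least $1-r\ge1/(2N)$ and differ by at most $|t|/N$. Their ratio therefore lies in $[\Lambda^{-1},\Lambda]$, which gives 1). It also shows that the integrands defining $W_N(\zeta_N)$ and $W_N^t(\zeta)$ are bounded in modulus by

$$
\Lambda^2|\zeta-r\theta|^{-2}\le2\Lambda^2|\zeta-\theta|^{-2}.
$$

Dominated convergence gives 3).

In 2), the restriction of $\mu$ to $\mathbb D$ contributes terms whose $L^1(m)$-norms are at most

$$
\Lambda^2\int_{\mathbb D}\frac{1-r^2}{1-r^2|\theta|^2}\,d\mu(\theta)\to0 .
$$

For the restriction to $\mathbb T$, we use $\frac{1+a}{1-a}+\frac{1+b}{1-b}=\frac{2(1-ab)}{(1-a)(1-b)}$. Its contributions to $W_N(\zeta_N)/N$ and $W_N^t(\zeta)/N$ are then

$$
\operatorname{Re}\Phi(r\zeta_N)\qquad\text{and}\qquad
\frac{\overline{\Phi(r\zeta_N)}+\Phi(r\zeta)}{2N(1-r^2e^{it/N})}.
$$

The points $r\zeta_N$ and $r\zeta$ approach $\zeta$ nontangentially, and $N(1-r^2e^{it/N})\to1-it$. Hence (F2) gives 2). ∎

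We can now prove the main result.

**Theorem 4.** *Under Assumption 1, the following hold as $N\to\infty$.*

1. *$V_N(\mu)+\lambda\sim G_N(\mu)$, and $\log V_N(\mu)/\log N\to\alpha$.*
2. *If $u^*$ is optimal for the horizon $N$, then for every $s\in(0,1]$,*
$$
\frac{1}{V_N(\mu)+\lambda}\sum_{0\le n<sN}c_n(u^*)\to1-\alpha+\alpha s .
$$
3. *If Assumption 2 holds as well, then $V_N(\mu)+\lambda\sim K(\mu)N^\alpha$.*

*Proof.* *Distribution of the discounted cost.* Let $u$ be the minimiser from Lemma 1, corresponding to $h=\exp(-\Pi\log W_N)$. The numbers $a_n=r^{2n}c_n(u)/G_N$ are nonnegative and sum to one. By (5), Parseval's identity and $|h|^2W_N=G_N$,

$$
\sum_{n\ge0}a_ne^{itn/N}
=\frac1{G_N}\int h(\zeta_N)\overline{h(\zeta)}\,W_N^t(\zeta)\,dm
=\int\frac{h(\zeta_N)}{h(\zeta)}\,\frac{W_N^t(\zeta)}{W_N(\zeta)}\,dm .
\tag{6}
$$

Let $D_N(\zeta)=\log W_N(\zeta_N)-\log W_N(\zeta)$. By Lemma 3, $|D_N|\le2\log\Lambda$. Applying part 2) of that lemma on $E$ and part 3) off $E$, both for $t$ and for $0$, shows that $D_N\to0$ in measure. Hence $D_N\to0$ and $\Pi D_N\to0$ in $L^2(m)$.

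Since $\Pi$ commutes with rotations, the first factor in the last integral of (6) equals $\exp(-\Pi D_N)$. It tends to $1$ in measure, and its modulus is $e^{-D_N/2}\le\Lambda$. The second factor is bounded by $\Lambda$. It tends in measure to $1/(1-it)$ on $E$ and to $1$ off $E$. Thus (6) converges to $1-\alpha+\alpha/(1-it)$, and Lévy's continuity theorem gives

$$
\sum_{n\ge0}a_n\delta_{n/N}\rightharpoonup(1-\alpha)\delta_0+\alpha e^{-v}\mathbf 1_{\{v>0\}}\,dv .
$$

The function $e^v\mathbf 1_{\{v<s\}}$ is bounded and is continuous almost everywhere for the limit measure. Also, $r^{-2n}=(1+o(1))e^{n/N}$ uniformly in $n<N$. Consequently,

$$
\frac1{G_N}\sum_{n<sN}c_n(u)=\sum_{n<sN}r^{-2n}a_n\to1-\alpha+\alpha s,\qquad 0<s\le1 .
\tag{7}
$$

*Proof of 1).* Taking $s=1$ in (7) gives $V_N+\lambda\le(1+o(1))G_N$, and Theorem 2 gives $V_N+\lambda\ge G_N$. Since $\lambda\le W_N\le\lambda+4N^2$, the functions $\log W_N/\log N$ are uniformly bounded. By Lemma 3 they converge in measure to $\mathbf 1_E$. Hence $\log G_N/\log N\to\alpha$, and the claim follows because $V_N\ge1$.

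*Proof of 2).* The vectors $y(u)=(x_n,\sqrt\lambda\,u_{n-1})_{0\le n<N}$ form an affine subspace of $(L^2(\mu)\oplus\mathbb C)^N$, and $y(u^*)$ is its point of least norm. For the discounted minimiser $u$, we therefore have

$$
\|y(u)-y(u^*)\|^2=\|y(u)\|^2-\|y(u^*)\|^2=o(G_N).
$$

By the triangle inequality, (7) also holds for $u^*$.

*Proof of 3).* By (4), $\int_{\mathbb T\setminus E}\log W_N\,dm\to\int_{\mathbb T\setminus E}\log W_\infty\,dm$. On $E$, Lemma 3 gives $\log(W_N/N)\to\log w$ in measure, so it remains to check uniform integrability. For the positive parts, this follows from (F4) and $\int W_N\,dm\le\lambda+N$.

For the negative parts, partition $\mathbb T$ into $N$ equal arcs $I_j$. If $\zeta,\theta\in I_j$, then $|\zeta-r\theta|\le(2\pi+1)/N\le8/N$. Hence $W_N\ge N^2\mu(I_j)/64$ on $I_j$. Since $\int_{I_j}w\,dm\le\mu(I_j)$, summing over $j$ yields

$$
\int\frac{Nw}{W_N}\,dm\le64 .
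$$

On $E$ we have $\log^-(W_N/N)\le\log^+(Nw/W_N)+\log^-w$. The right-hand side is uniformly integrable by (F4) and Assumption 2. Thus $G_N/N^\alpha\to K(\mu)$. ∎

By part 2), a fraction $1-\alpha$ of the cost is spent in an initial transient of length $o(N)$, and the rest accrues at a constant rate. The next example shows that Assumption 1 cannot be omitted, and that countable ensembles already produce every exponent in $(0,1)$.

*Example 2.* Let $m_n$ be the uniform distribution on the $n$-th roots of unity. For $\eta\in(0,1)$, let $\mu$ be proportional to $\sum_{j\ge0}2^{-j(1-\eta)}m_{2^j}$. Then $\alpha=0$, but $V_N(\mu)\asymp N^\eta$. Indeed, averaging the Poisson kernel gives

$$
\int\frac{dm_n(\theta)}{|\zeta-r\theta|^2}=\frac{N(1-r^{2n})}{|\zeta^n-r^n|^2}.
$$

The term with $N\le2^j<2N$ shows that $W_N\ge N^\eta/C$. Conversely, $N(1-r^{2n})\le\min(n,N)$ and $\int|\zeta^n-r^n|^{-2/3}dm\le C$. By Jensen's inequality and subadditivity of the cube root,

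$$
G_N^{1/3}\le\int W_N^{1/3}dm\le\lambda^{1/3}+C\sum_{j\ge0}\big(2^{-j(1-\eta)}\min(2^j,N)\big)^{1/3}\le CN^{\eta/3}.
$$

The claim now follows from Theorem 2.

## IV. General initial states and costs

### A. Assumptions

We now allow other initial states and costs, in exchange for a more regular measure.

**Assumption 3.**

1. $E$ is a finite union of disjoint nondegenerate closed arcs, with $\alpha<1$. The measure $\mu$ is supported on $E$, and $\inf_Ew>0$.
2. $\bar x_0$ is holomorphic near $E$ and does not vanish identically on $E$.
3. $0<p\le q\le2$.

*Remark 2.* If in addition $p\le1$, the state cost is uniformly continuous, and all hypotheses of [6] hold with $\Theta=E$.

Let $E^*=\{\bar\theta:\theta\in E\}$ and $f(z)=-\bar x_0(1/z)/z$. With $U_n(z)=\sum_{0\le j<n}u_jz^j$, solving (2) gives

$$
|x_n(\theta)|=|U_n(\bar\theta)-f(\bar\theta)|,\qquad\theta\in E .
\tag{8}
$$

Let $\omega$ be the Poisson integral of $\mathbf 1_{E^*}$, so that $\omega(0)=\alpha$, and put $\Omega_s=\{z\in\mathbb D:\omega(z)>s\}$. Setting $\omega=0$ on $\mathbb T\setminus E^*$ makes $\omega$ continuous on $\overline{\mathbb D}\setminus E^*$.

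**Definition 1.** We say that $f$ *continues to* $\Omega_s$ if, for some open neighbourhood $O$ of $E^*$, there is a holomorphic function on $O\cup\Omega_s$ that agrees with $f$ on $O$. We denote by $\sigma$ the infimum of all such $s\in(0,1)$.

Any neighbourhood of $E^*$ contains $\Omega_s$ for $s$ close to $1$, so $\sigma<1$.

*Example 3.* By the maximum principle, every component of $\Omega_s$ accumulates at $E^*$. For rational $f$, it follows that $\sigma$ is the largest value of $\omega$ at a pole in $\mathbb D$, or $0$ if there is no such pole. In particular, $\bar x_0(\theta)=1/(1-a\theta)$ with $|a|<1$ has $\sigma=\omega(a)$, and $\bar x_0\equiv1$ has $\sigma=\alpha$.

### B. The growth exponent

Assumption 3 is in force throughout this subsection. The first ingredient is a form of the two-constants theorem.

**Lemma 5.** *Let $s\in(0,1)$ and $t\ge0$. If a polynomial $Q$ satisfies*

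$$
\int_{\mathbb T}|Q|^pdm\le Ae^{pst},\qquad\int_{E^*}|Q|^pdm\le Ae^{-p(1-s)t},
$$

*then $|Q(z)|^p\le4A(1-|z|)^{-1}e^{-pt(\omega(z)-s)}$ for all $z\in\mathbb D$.*

*Proof.* The function $F=|Q|^pe^{pt(\mathbf 1_{E^*}-s)}$ has integral at most $2A$ over $\mathbb T$. Since $\log|Q|$ is subharmonic, $p\log|Q(z)|+pt(\omega(z)-s)$ is at most the Poisson integral of $\log F$ at $z$. Apply Jensen's inequality and bound the Poisson kernel by $2/(1-|z|)$. ∎

The second ingredient provides short input sequences. It combines the usual $\bar\partial$-construction with a Carleman weight.

**Lemma 6.** *Let $\sigma<s<1$. There are a constant $C$ and polynomials $H_t$, $t\ge1$, of degree at most $Ct$, such that*

$$
|H_t|\le Ce^{st}\ \text{ on }\mathbb T,\qquad|H_t-f|\le Ce^{-(1-s)t}\ \text{ on }E^* .
$$

*Moreover, as $t\to\infty$, $H_t\to f$ pointwise on $\mathbb D\cap O'$ for some neighbourhood $O'$ of $E^*$.*

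*Proof.* Choose $s_0<s$ such that $f$ is holomorphic on $\mathcal U=O\cup\Omega_{s_0}$. On the compact set $S=\overline{\mathbb D}\setminus\mathcal U$, the function $\omega$ is continuous and at most $s_0$. Take continuous functions $\varphi_j\downarrow\mathbf 1_{E^*}$ on $\mathbb T$. By Dini's theorem, their Poisson integrals converge to $\omega$ uniformly on $S$. Approximating a suitable $\varphi_j$ from above by a trigonometric polynomial, we obtain a polynomial $P$ with

$$
\operatorname{Re}P\ge0\text{ on }\mathbb T,\qquad\operatorname{Re}P\ge1\text{ on }E^*,\qquad\operatorname{Re}P<s\text{ on }S .
$$

For some $\rho>1$, the compact set $\{|z|\le\rho,\ \operatorname{Re}P\ge s\}$ is contained in $\mathcal U$. Let $\chi\in C_c^\infty(\mathcal U)$ equal $1$ near this set. With $dA$ denoting area measure, define

$$
v_t(z)=\frac1\pi\int_{|\xi|<\rho}\frac{e^{tP(\xi)}f(\xi)\,\bar\partial\chi(\xi)}{z-\xi}\,dA(\xi),\qquad
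\tilde H_t=\chi f-e^{-tP}v_t .
$$

On $\{|z|<\rho\}$ we have $\bar\partial v_t=e^{tP}f\,\bar\partial\chi$, so $\tilde H_t$ is holomorphic there. The integrand vanishes unless $\operatorname{Re}P(\xi)<s$, and hence $|v_t|\le Ce^{st}$. Thus $\tilde H_t$ satisfies both asserted bounds, as well as the convergence statement with $O'=O\cap\{\operatorname{Re}P>s\}$.

Finally, $|\tilde H_t|\le e^{Ct}$ on $\{|z|<\rho\}$. By Cauchy's estimates, a Taylor polynomial $H_t$ of degree $O(t)$ differs from $\tilde H_t$ by at most $e^{-t}$ on $\overline{\mathbb D}$. ∎

**Theorem 7.** *Under Assumption 3,*

$$
\limsup_{N\to\infty}\frac{\log\bar V_N(\bar x_0,\mu)}{\log N}=\kappa(\sigma),\qquad\text{where }\ \kappa(s)=\frac{qs}{qs+p(1-s)} .
$$

*For $\bar x_0\equiv1$, the limit exists and equals $\kappa(\alpha)$.*

*Proof.* Given $s\in(0,1)$, put $t=t(N)=\log N/(qs+p(1-s))$, so that

$$
e^{qst}=Ne^{-p(1-s)t}=N^{\kappa(s)}.
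$$

*Upper bound.* Let $s>\sigma$, and use the coefficients of $H_t$ as inputs, followed by zeros. There are $O(t)$ nonzero inputs, each bounded by $Ce^{st}$. By (8), we have $|x_n|\le Cte^{st}$ on $E$ for all $n$, and $|x_n|\le Ce^{-(1-s)t}$ once $n>\deg H_t$. As $p\le q\le2$,

$$
\bar V_N\le Ct^3e^{qst}+CNe^{-p(1-s)t}=N^{\kappa(s)+o(1)} .
$$

Now let $s\downarrow\sigma$.

*Lower bound.* Suppose that $\bar V_N\le N^{\kappa(s)}$ for some $N$. Take an optimal input and a time $n<N$ with $\int|x_n|^pd\mu\le\bar V_N/N$. Since $p,q\le2$, the polynomial $U=U_n$ satisfies

$$
\int_{\mathbb T}|U|^pdm\le\Big(\sum_{0\le j<n}|u_j|^q\Big)^{p/q}\le Ce^{pst},\qquad
\int_{E^*}|U-f|^pdm\le Ce^{-p(1-s)t}.
\tag{9}
$$

The second bound uses (8) and $\inf_Ew>0$.

We claim that if $\bar V_N\le N^{\kappa(s)}$ for all large $N$, then $f$ continues to $\Omega_s$. Let $U^{(j)}$ be the polynomial obtained for $N=2^j$, and let $t_j=t(2^j)$, which is proportional to $j$. By (9), Lemma 5 applies to $U^{(j+1)}-U^{(j)}$ with $t=t_j$ and with $A$ independent of $j$. Hence $U^{(j)}$ converges locally uniformly on $\Omega_s$ to a holomorphic function $H$.

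To identify $H$, fix $s_1\in(\max(s,\sigma),1)$ and take $H_t$ from Lemma 6 for $s_1$. Lemma 5, applied with $s_1$ to $U^{(j)}-H_{t_j}$, shows that $H=f$ on $\Omega_{s_1}\cap O'$. This set contains all points of $\mathbb D$ sufficiently close to any given point in the relative interior of $E^*$.

It remains to consider an endpoint $a$ of $E^*$. For one choice of sign, $\omega(z)\pm\frac1\pi\arg(z-a)$ extends smoothly to a neighbourhood of $a$. For all small $\varepsilon$, the function $\omega$ is therefore strictly monotone along the arc $\{z\in\mathbb D:|z-a|=\varepsilon\}$. The part of this arc in $\Omega_s$ is a subarc ending at an interior point of $E^*$, and the identity theorem propagates $H=f$ along it. Thus $H=f$ on the part of $\Omega_s$ in some neighbourhood of $E^*$, which proves the claim.

The claim gives the lower bound if $\sigma>0$. If $\sigma=0$, it suffices that $\bar V_N\ge\bar V_1>0$.

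*Constant initial state.* Here $f(z)=-1/z$. If $\bar V_N\le N^{\kappa(s)}$, then (9) shows that Lemma 5 applies to $Q(z)=1+zU(z)$. At $z=0$ it gives $1\le Ce^{-pt(\alpha-s)}$. For $s<\alpha$, this is possible for only finitely many $N$. ∎

As an application, we quantify the effect of a digital implementation. Consider the continuous-time ensemble $\dot x=i\nu x+v$ with $x(0)=1$ and $\nu$ uniform on $[-\beta,\beta]$, $\beta>0$. The cost is $\int_0^T\big(\mathbb E|x(t)|^2+\lambda|v(t)|^2\big)dt$.

**Corollary 8.** *Let $0<\tau<\pi/\beta$, and let $\mathcal V_\tau(T)$ be the optimal cost over complex inputs that are constant on each interval $[n\tau,(n+1)\tau)$. Then*

$$
\limsup_{N\to\infty}\frac{\log\mathcal V_\tau(N\tau)}{\log N}=\frac{\beta\tau}{\pi}.
$$

*Over all square-integrable inputs, the optimal cost is $O(T^\varepsilon)$ for every $\varepsilon>0$.*

*Proof.* At the sampling times, $x_+=\theta x+b(\theta)u$, where $\theta=e^{i\nu\tau}$ and $b(\theta)=\tau(\theta-1)/\log\theta$. The law $\mu$ of $\theta$ is uniform on an arc $E=E^*$ with $\alpha=\beta\tau/\pi$, and $b$ is holomorphic and nonzero near $E$. Hence $x/b$ obeys (2).

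The cost over one period is a positive definite quadratic form in $(x,u)$ that depends continuously on $\nu$. It follows that $\mathcal V_\tau(N\tau)\asymp\bar V_N(1/b,\mu)$ with $p=q=2$. For this initial state, $f(z)=\log z/(\tau(1-z))$.

The level sets of $\omega$ are circular arcs joining the endpoints of $E^*$. Thus $\Omega_\alpha$ is connected and meets the real axis in $(0,1)$, so $f$ continues to $\Omega_\alpha$. For $s<\alpha$ we have $0\in\Omega_s$, while $f(z)$ is unbounded as $z\downarrow0$. Therefore $\sigma=\alpha$, and Theorem 7 gives the first claim. The second follows by choosing $\tau$ small and using that the optimal cost is nondecreasing in $T$. ∎

## V. Approximation via empirical measures

We return to $p=q=2$ and $\bar x_0\equiv1$. Let $\theta_1,\theta_2,\dots$ be independent with law $\mu$, and let $\mu_k=\frac1k\sum_{i\le k}\delta_{\theta_i}$, as in the data-driven approximation of [6]. By Theorem 2, $V_\infty(\mu_k)$ is finite, and

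$$
\log\big(V_\infty(\mu_k)+\lambda\big)=\int\log Y_k\,dm,\qquad
Y_k(\zeta)=\lambda+\frac1k\sum_{i=1}^k\frac1{|\zeta-\theta_i|^2}.
\tag{10}
$$

On $E$, the sum is dominated by the samples nearest to $\zeta$, and we rescale it by setting $Z_k=Y_k/k$. Its limit is the classical one-sided stable law of index $1/2$, cf. [19].

**Lemma 9.** *Let $\xi,\xi'$ be independent standard normal variables. For $m\otimes m$-a.e. $(\zeta,\zeta')\in E^2$, we have the convergence in distribution*

$$
\big(Z_k(\zeta),Z_k(\zeta')\big)\to\Big(\frac{w(\zeta)^2}{2\pi\xi^2},\ \frac{w(\zeta')^2}{2\pi\xi'^2}\Big).
$$

*Proof.* For $s>0$, let $g_s(v)=1-e^{-s/v^2}$. Then $\int_0^\infty v|g_s'(v)|\,dv=\sqrt{\pi s}$. By Fubini's theorem,

$$
k\int g_s(k|\zeta-\theta|)\,d\mu(\theta)=\int_0^\infty k\,\mu\big(B(\zeta,v/k)\big)\,|g_s'(v)|\,dv\le M(\zeta)\sqrt{\pi s}.
\tag{11}
$$

By (F3) and dominated convergence, the left-hand side tends to $w(\zeta)\sqrt{s/\pi}$ for a.e. $\zeta$.

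If $\zeta\ne\zeta'$, then $g_s(k|\zeta-\theta|)\,g_{s'}(k|\zeta'-\theta|)=O(k^{-2})$ uniformly in $\theta$. Independence of the samples therefore gives

$$
\mathbb E\,e^{-sZ_k(\zeta)-s'Z_k(\zeta')}\to\exp\Big(-w(\zeta)\sqrt{s/\pi}-w(\zeta')\sqrt{s'/\pi}\Big).
$$

This is the Laplace transform of the stated limit, because $\mathbb E\,e^{-sa^2/\xi^2}=e^{-a\sqrt{2s}}$ for $a\ge0$. ∎

To take logarithms, we need to control both tails.

**Lemma 10.** *Under Assumption 2, the sequence $(\log Z_k)_k$ is uniformly integrable with respect to $\mathbb P\otimes m|_E$.*

*Proof.* By (11), $\mathbb E[1-e^{-sZ_k(\zeta)}]\le\lambda s+M(\zeta)\sqrt{\pi s}$. Take $s=1/t$ with $t\ge1$, and use (F3) on the set $\{M>t^{1/4}\}$. This gives $(\mathbb P\otimes m)(Z_k>t)\le Ct^{-1/4}$, so the positive parts are uniformly integrable.

For $0<t\le1$, partition $\mathbb T$ into $n=\lceil2\pi k\sqrt t\,\rceil$ equal arcs $I_j$. If $\zeta\in I_j$ and $Z_k(\zeta)<t$, then $I_j$ contains no sample. Hence

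$$
\int\mathbb P(Z_k<t)\,w\,dm\le\sum_j\mu(I_j)\big(1-\mu(I_j)\big)^k\le\frac nk\le2\pi\sqrt t+\frac1k .
$$

Since $Z_k\ge\lambda/k$, the left-hand side vanishes unless $1/k<t/\lambda$. It is thus at most $C\sqrt t$ for all $k$, and so $\mathbb E\int wZ_k^{-1/4}dm\le C$. On $E$ we have

$$
\log^-Z_k\le4\log^+\big(wZ_k^{-1/4}\big)+4\log^-w,
$$

and (F4) completes the proof. ∎

**Theorem 11.** *Under Assumption 2, we have the convergence in probability*

$$
\frac{V_\infty(\mu_k)+\lambda}{k^\alpha}\to\Big(\frac{e^{\gamma}}{\pi}\Big)^{\alpha}K(\mu)\exp\int_E\log w\,dm ,
$$

*where $\gamma$ is Euler's constant.*

*Proof.* By (10), the logarithm of the left-hand side is

$$
\int_{\mathbb T\setminus E}\log Y_k\,dm+\int_E\log Z_k\,dm .
$$

For a.e. $\zeta\notin E$, we have $\mathbb EY_k(\zeta)=W_\infty(\zeta)<\infty$, and $Y_k(\zeta)\to W_\infty(\zeta)$ almost surely by the law of large numbers. Moreover,

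$$
\log\lambda\le\log Y_k\le\log W_\infty+\log^+(Y_k/W_\infty).
$$

By (F4), the first integral converges in $L^1(\mathbb P)$ to $\int_{\mathbb T\setminus E}\log W_\infty\,dm$.

For the second integral, let $\psi_A(z)=\max(-A,\min(A,\log z))$. By Lemma 9 and dominated convergence, the mean of $\int_E\psi_A(Z_k)\,dm$ tends to $\int_E\mathbb E\,\psi_A\big(w^2/(2\pi\xi^2)\big)dm$, and its variance tends to zero. By Lemma 10, the truncation error tends to zero in $L^1(\mathbb P)$ as $A\to\infty$, uniformly in $k$. Using $\mathbb E\log\xi^2=-\gamma-\log2$, we obtain

$$
\int_E\log Z_k\,dm\to2\int_E\log w\,dm+\alpha(\gamma-\log\pi)\qquad\text{in }L^1(\mathbb P).
$$

Adding the two limits proves the result. ∎

*Remark 3.* Let Assumption 2 hold with $\alpha>0$. By Theorems 4 and 11, regulating $k$ sampled systems forever costs asymptotically as much as regulating the whole ensemble for

$$
\frac{e^\gamma}{\pi}\exp\Big(\frac1\alpha\int_E\log w\,dm\Big)\,k
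$$

steps. In particular, $V_N(\mu_k)/V_N(\mu)\to0$ in probability if $k\to\infty$ and $N/k\to\infty$.

## VI. Conclusion

We have determined how the optimal average cost of the ensemble (2) grows with the horizon. For quadratic costs and a common initial state, under Assumption 2, the exponent is the fraction of the unit circle that the ensemble occupies. The same exponent governs the infinite-horizon cost of sampled ensembles, and both leading constants are explicit. Under Assumption 3, the upper exponent for other initial states is set by the harmonic measure of their singularities. Ensembles with several inputs, where the weight $W_N$ becomes matrix-valued, remain open, as do exact constants for general initial states.
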